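# The Cost of Subsampling in Rate-Limited Tracking of an Auto-Regressive Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes an $n$-dimensional AR[1] process with coefficient $\alpha\in(0,1)$ and uncorrelated components of equal variance. It sends $nR$ bits per slot to a receiver that estimates the process in real time. Jinan, Parag and Tyagi found the best accuracy, for large dimension and then long horizon, when the whole vector is sampled once every $s$ slots. We ask how much can be gained, in the same limit, by spending the same average budget of $n/s$ noiseless linear measurements per slot differently. Irregular sampling of whole vectors gains nothing. If the receiver must be able to tell which functionals were measured, we find the optimum exactly; it exceeds theirs by a factor that can approach $s$. Adaptive measurements hidden from the receiver gain at most a further factor of $1.21$, but they change the order of the loss. Put $u=2s\ln(1/\alpha)$ and $v=2sR\ln 2$. For $s\ge2$ and $u+v\le1$, the fraction of accuracy lost to subsampling in the three cases is of exact order $u$, $uv$ and $uv(u+v)$.

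## I. Introduction

A remote tracking system pays both for measuring a signal and for communicating it. We study how these two budgets interact when the estimate is needed in real time.

Consider an AR[1] process $X_t\in\mathbb R^n$ with coefficient $\alpha$ and uncorrelated components of equal variance, and a channel that carries $nR$ bits per slot with a delay of one slot. The *accuracy* of a tracking code is the fraction of the variance that the receiver's estimate removes. Jinan, Parag and Tyagi [1] let the sensor read all of $X_t$ once every $s$ slots. They showed that the best worst-case accuracy, as the dimension and then the horizon grow, is $\delta_0(R)g(s)$, where
$$
\delta_0(R)=\frac{\alpha^2(1-2^{-2R})}{1-\alpha^22^{-2R}},\qquad g(s)=\frac{1-\alpha^{2s}}{s(1-\alpha^2)}.
$$
It is attained by a successive update scheme that refines the latest sample in every slot. They left nonuniform sampling for future work.

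Since $g(1)=1$, the factor $g(s)$ looks like the price of taking only $n/s$ measurements per slot. We determine how much of this price is necessary. We keep the process, the channel and the number of measurements, and let each measurement be any linear functional of the current state. The answer depends on who knows what is measured.

* *Synchronous* sensors read whole vectors, at adaptively chosen times. They cannot beat $\delta_0(R)g(s)$.
* *Public* sensors may choose any functionals, provided the choice is determined by the bit stream. The optimum is attained by reading $s$ blocks of coordinates in turn and describing each reading only once.
* *Private* sensors may also base the choice on outcomes that they have not communicated. For $s\ge2$, they strictly outperform all public sensors once $s\ln(1/\alpha)$ and $sR$ are small enough. They never gain more than 21%.

For example, let $\alpha=2^{-R}$ and $s\ge 2$, and suppose the sensor takes $m=1/(sR)\ge3$ measurements per transmitted bit. Then the optimal fraction of $\delta_0(R)$ lost is of order $1/m$, $1/m^2$ and $1/m^3$ in the three classes.

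The last separation holds already for the Gauss–Markov process, where one would not expect it. Without a bit constraint, adaptive choice of a fixed number of linear measurements does not improve the mean square estimation of a Gaussian signal [2]. The gain here comes from a new quantizer. Its output is a sum of random directions that correlate well with the current error. An old sample tells the encoder which directions are promising, and only those are measured. The main task is to use this private shortlist without paying to describe it.

Our work touches several lines of research. The case $s=1$ is sequential coding of a Gauss–Markov source [3], [4], and our synchronous converse adapts the entropy power recursion of [1], [4]. Kipnis, Eldar and Goldsmith [5] characterize the tradeoff between sampling rate, bit rate and distortion for nonadaptive linear samplers with unlimited delay. Guo and Kostina [6] study causal coding of a scalar Wiener process. They show that uniform sampling is the best deterministic policy under a directed information constraint. They also treat event-triggered samplers, which watch the entire path and signal through timing; neither is possible here. Staggering as such is an old idea in multi-sensor tracking [7]. Our contribution for public sensors is the converse, which covers arbitrary directions, adaptation to the bit stream and arbitrary codes.

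The quantizer borrows three ideas. Stagewise encoding with Gaussian dictionaries comes from sparse regression codes [8]. Screening proposals with a cheap approximation is the delayed acceptance idea of [9]. Communicating a random sample at the cost of a relative entropy is due to [10], and we use the construction of [11]. To our knowledge, the elimination procedure that combines them and the resulting separation are new.

Section II formulates the problem, Section III describes the schemes, and Section IV states the results. Section V analyzes the quantizer, Section VI proves achievability, and Section VII proves the converse bounds.

## II. Problem Formulation

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. We write $A\asymp B$ if $A/B$ lies between two positive absolute constants. For $\alpha\in(0,1)$, $R>0$ and $s\in\mathbb N$, put
$$
a=\alpha^2=e^{-\lambda},\qquad q=2^{-2R}=e^{-r},\qquad u=s\lambda,\qquad v=sr.
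$$
Thus $nR$ bits are $nr/2$ nats.

### A. The observed process

We use the class of [1], scaled to unit variance. Fix $\kappa>1$. The class $\mathbb X_n$ consists of the processes
$$
X_t=\alpha X_{t-1}+\xi_t,\qquad t\ge1,
$$
in which $X_0,\xi_1,\xi_2,\dots$ are independent with mean zero, $X_0$ has covariance $I$, the $\xi_t$ are identically distributed with covariance $(1-a)I$, and $\mathbb E\|X_t\|^4\le n^2\kappa^2$ for all $t$. We put $\xi_0=X_0$. For large $n$ the class contains the Gauss–Markov process.

### B. Encoder description

The encoder and decoder share randomness independent of the process. In each slot $t\in\{0,\dots,T-1\}$ the encoder performs a sequence of steps. A step either *measures* $\langle z,X_t\rangle$ for a chosen $z\in\mathbb R^n$, or *writes* a bit. Every slot contains $\lfloor nR\rfloor$ bits, which may depend on all earlier outcomes. The total number of measurements may never exceed
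$$
N=n\lceil T/s\rceil,
$$
which is the number used in [1].

**Definition 1.** A code is

* *private* if the choice of each step may depend on all earlier outcomes and on the shared randomness;
* *public* if the choice between measuring, writing and ending the slot, and the vector $z$, are determined by the bits written so far and the shared randomness;
* *synchronous* if at the start of each slot it reads either all coordinates or none, and measures nothing else. The decision may depend on all earlier outcomes.

Every code counts as a private code.

### C. Channel and decoder

The string $C_t$ written in slot $t$ arrives without error at time $t+1$. The estimate $\hat X_t$ is a function of $C^{t-1}=(C_0,\dots,C_{t-1})$ and the shared randomness.

### D. Performance metrics

The accuracy of a code for a process $X$ is
$$
\delta^T=1-\frac1{nT}\sum_{t=0}^{T-1}\mathbb E\|X_t-\hat X_t\|^2.
$$

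**Definition 2.** For each class $\mathsf c\in\{\mathrm{syn},\mathrm{pub},\mathrm{pri}\}$, the *asymptotic maxmin accuracy* and the *sampling loss* are
$$
\delta_{\mathsf c}=\limsup_{T\to\infty}\,\limsup_{n\to\infty}\ \sup_{\text{codes in }\mathsf c}\ \inf_{X\in\mathbb X_n}\delta^T,\qquad \ell_{\mathsf c}=1-\frac{\delta_{\mathsf c}}{\delta_0(R)}.
$$

## III. The Staggered and Probing Schemes

As in [1], both schemes quantize the decoder's current error, and the decoder adds the result to its estimate.

### A. The staggered scheme

Split the coordinates into $s$ blocks of size $\lfloor n/s\rfloor$, and estimate any leftover coordinates by zero. In slot $t$ the encoder reads block $t\bmod s$ and spends the whole slot quantizing the decoder's error on that block. The decoder corrects that block, and multiplies its estimate by $\alpha$ at each new slot. This code is public.

### B. Communicating a random sample

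The second scheme uses the following known tool.

**Lemma 1** (Poisson functional representation [11]). *Let $Q$ be a positive distribution on a finite set, known to both parties, and let $P$ be known only to the encoder. Using shared randomness, the encoder can choose a positive integer $i^*$ from which the decoder obtains $S\sim P$, with*
$$
\mathbb E[i^*\mid S]\le1+P(S)/Q(S).
$$

*Proof.* Share i.i.d. samples $S_i\sim Q$ and the arrival times $T_i$ of a unit-rate Poisson process. Let $i^*$ minimize $T_iQ(S_i)/P(S_i)$, let $\Theta$ be the minimum, and put $S=S_{i^*}$. By the mapping theorem, $S\sim P$ and $\Theta$ is an independent unit exponential. Given $(S,\Theta)$, the number of arrivals before $T_{i^*}=\Theta P(S)/Q(S)$ is Poisson with mean at most $T_{i^*}$. ∎

### C. A quantizer that probes its input

The input $y\in\mathbb R^n$ is accessible only through linear measurements. The encoder also holds a *hint* $\bar y$ close to $y$, which the decoder does not know.

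One *stage* has parameters $\tau\ge1$, $K\ge\tau^2$ and $h>0$. Let $L$ be the least integer with $\varepsilon:=2^{-L}\le e^{-3\tau^2}/K$.

1. Measure $y$ along $\lceil\sqrt n\rceil$ fresh standard Gaussian vectors. Send the root mean square $b$ of the outcomes, rounded to a multiple of $1/n$ and capped at $2$. If $b^2<1/3$, the stage ends with output $\hat y=0$.

2. Put $x=\tau y/b$ and $\bar x=\tau\bar y/\|\bar y\|$. Draw $J=\lfloor nh/(\varepsilon\tau^2)\rfloor$ shared independent *candidates* from $\mathcal N(0,I)$. For a candidate $G$ define
$$
w=e^{\langle G,x\rangle-\tau^2/2},\qquad \bar w=e^{\langle G,\bar x\rangle-\tau^2/2}.
$$
Its *level* $k$ is the largest integer in $\{0,\dots,L\}$ with $2^{-k}\ge K\varepsilon\bar w$, or $0$ if there is none. Put $\rho=\min\{1,\varepsilon2^kw\}$. The encoder knows $k$ from the hint, but needs one measurement to learn $\rho$.

3. Eliminate candidates in $L+1$ rounds. The *fate* of a candidate is the round in which it is eliminated, or $*$ if it survives all rounds. Given the candidates, the fates are to be independent with law
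$$
P(j)=\begin{cases}2^{-j},&1\le j\le k,\\ (1-\rho)\,2^{-\min\{j,L\}},&k<j\le L+1,\end{cases}\qquad P(*)=\rho\,2^{-k}.
$$
The reference law, known to both parties, is
$$
Q(j)=(1-\varepsilon)2^{-\min\{j,L\}},\qquad Q(*)=\varepsilon.
$$
In round $j$, the encoder first measures $y$ along the surviving candidates of level $j-1$. It then uses Lemma 1 once to draw and send the whole set of candidates that survive round $j$. The target and reference are the product laws obtained from $P$ and $Q$ by conditioning on survival so far. The index is sent with the Elias delta code.

4. The decoder outputs $\hat y=(\tau b/n)V$, where $V$ is the sum of the candidates with fate $*$.

Step 3 is feasible because a candidate of level $k\ge j$ survives round $j$ with conditional probability $1/2$, whatever $\rho$ is. Most candidates are therefore removed by fair coin tosses, which need no measurement and almost no communication.

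The *probing quantizer* runs several stages with fresh randomness. It subtracts each output from both $y$ and $\bar y$, and returns the sum of the outputs.

### D. Successive update with probing

The scheme has parameters $\eta,\theta,\gamma\in(0,1)$. It maintains the decoder's estimate $\check X_t$, the encoder's stale estimate $\bar X_t$, and numbers $p_t,f_t$ that bound their errors. All are zero at $t=-1$. Slot $t$ runs as follows.

1. Measure $X_t$ along $\lceil\sqrt n\rceil$ standard Gaussian vectors, the same in every slot. Subtracting $\alpha$ times the previous outcomes gives projections of $\xi_t$. Their mean square, divided by $n$, estimates $e_t=\|\xi_t\|^2/n$. Round this estimate up to a multiple of $\gamma$, add $2\gamma$, cap it at $T+4$, and send the result $\hat e_t$.

2. Put $p_t=a\theta p_{t-1}+\hat e_t$. If $af_{t-1}+\hat e_t>\eta p_t$, read all coordinates and set $\bar X_t=X_t$, $f_t=0$. Otherwise set $\bar X_t=\alpha\bar X_{t-1}$, $f_t=af_{t-1}+\hat e_t$.

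3. Apply the probing quantizer to
$$
y=\frac{X_t-\alpha\check X_{t-1}}{\sqrt{np_t}},\qquad \bar y=\frac{\bar X_t-\alpha\check X_{t-1}}{\sqrt{np_t}},
$$
and set $\check X_t=\alpha\check X_{t-1}+\sqrt{np_t}\,\hat y$. A measurement of $y$ costs one measurement of $X_t$.

4. The decoder outputs $\hat X_{t+1}=\alpha\,\Pi(\check X_t)$, where $\Pi$ projects onto the centered ball of squared radius $n\sqrt T$. We set $\hat X_0=0$.

## IV. Main Results

All the upper bounds on accuracy below are proved for the Gauss–Markov process. The achievability results hold uniformly over $\mathbb X_n$.

### A. Characterization for synchronous and public codes

**Theorem 2** (Synchronous codes). *For all $\alpha\in(0,1)$, $R>0$ and $s\in\mathbb N$, we have $\delta_{\rm syn}=\delta_0(R)g(s)$.*

Achievability is [1, Theorem 2]. The addition here is that irregular or adaptive sampling times do not help.

**Theorem 3** (Public codes). *For all $\alpha\in(0,1)$, $R>0$ and $s\in\mathbb N$,*
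$$
\delta_{\rm pub}=\alpha^2g(s)\,\frac{1-2^{-2Rs}}{1-\alpha^{2s}2^{-2Rs}},
$$
*and the staggered scheme attains this value.*

The gain over [1] is the factor $\sum_{j=0}^{s-1}q^j\big/\sum_{j=0}^{s-1}(aq)^j$. It exceeds $1$ whenever $s\ge2$. As $R\to0$ it tends to $1/g(s)$, which is close to $s$ for small $\alpha$.

**Example 1.** For $\alpha^2=0.9$, $R=0.1$ and $s=10$, we have $\delta_{\rm syn}\approx0.350$ and $\delta_{\rm pub}\approx0.482$. Ten times as many measurements would give $\delta_0(R)\approx0.538$.

### B. Bounds for private codes

Put $\varphi(w)=w-1-\log w$.

**Theorem 4** (Private codes: the converse). *For all $\alpha\in(0,1)$, $R>0$ and $s\in\mathbb N$,*
$$
\ell_{\rm pri}\ge\frac{q(1-a)}{(1-q)(1-aq)}\cdot\frac1\pi\int_{\pi/s}^{\pi}\varphi\!\left(1+\frac{(1-q)(1-aq)}{q\,|1-\alpha e^{i\omega}|^2}\right)d\omega \tag{1}
$$
*and*
$$
\delta_{\rm pri}\le\Big(1+\min\Big\{\frac{uv}{12},\,e^{-\max\{u,v\}}\Big\}\Big)\delta_{\rm pub}\le1.21\,\delta_{\rm pub}. \tag{2}
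$$

**Theorem 5** (Private codes: the achievability). *There are absolute constants $c_0,c_1>0$ such that, if $u+v\le c_0$, then $c_1v(u+v)^2\le1/2$ and successive update with probing gives*
$$
\delta_{\rm pri}\ge\delta_0\big(R\,[1-c_1v(u+v)^2]\big).
$$

### C. The order of the sampling loss

**Corollary 6.** *Uniformly over integers $s\ge2$ and parameters with $u+v\le1$,*
$$
\ell_{\rm syn}\asymp u,\qquad \ell_{\rm pub}\asymp uv,\qquad \ell_{\rm pri}\asymp uv(u+v).
$$
*In particular, $\delta_{\rm pri}>\delta_{\rm pub}$ whenever $s\ge2$ and $u+v$ is below an absolute constant.*

For the proof and for later use, define
$$
F(u,v)=\frac{(1-e^{-u})(1-e^{-v})}{1-e^{-u-v}},\qquad \Lambda(z)=\frac12\coth\frac z2-\frac1z=\sum_{j\ge1}\frac{2z}{z^2+4\pi^2j^2}.
$$
Direct computation gives
$$
\delta_{\rm pub}=\frac{aF(u,v)}{(1-a)s},\qquad \delta_0(R)=\frac{aF(\lambda,r)}{1-a},\qquad \frac1{F(u,v)}=\frac1u+\frac1v+\Lambda(u)+\Lambda(v). \tag{3}
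$$
The series shows that $0\le\Lambda(z)\le z/12$ for $z>0$, and that $\Lambda(z)\ge z/13$ for $0<z\le1$.

*Proof of Corollary 6.* First, $\ell_{\rm syn}=s^{-1}\sum_{j=0}^{s-1}(1-e^{-j\lambda})\asymp u$. Next, (3) gives
$$
\ell_{\rm pub}=F(u,v)\Big[\Lambda(u)+\Lambda(v)-\frac{\Lambda(\lambda)+\Lambda(r)}s\Big].
$$
The bracket lies between $(\frac1{13}-\frac1{48})(u+v)$ and $\frac1{12}(u+v)$, and $F(u,v)\asymp uv/(u+v)$. Hence $\ell_{\rm pub}\asymp uv$.

In (1), the prefactor is of order $su/(v(u+v))$. For $\omega\in[\pi/s,2\pi/s]$ we have $|1-\alpha e^{i\omega}|^2=O(s^{-2})$, so the integrand is at least a constant times $v^2(u+v)^2$. This proves the lower bound on $\ell_{\rm pri}$.

For the upper bound, note that
$$
\frac{d\log\delta_0}{d\log R}=\frac r{e^r-1}\cdot\frac{1-a}{1-aq}.
$$
This derivative is $O(u/(u+v))$ at all rates between $R/2$ and $R$. Theorem 5 therefore gives $\ell_{\rm pri}=O(uv(u+v))$ when $u+v\le c_0$. When $u+v>c_0$, use $\ell_{\rm pri}\le\ell_{\rm pub}$. ∎

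## V. Analysis of the Probing Quantizer

In this section the parameters are fixed and $n\to\infty$. Terms $o(\cdot)$ are uniform in $(y,\bar y)$, and $O(\cdot)$ hides absolute constants. "With high probability" means with probability $1-o(1)$.

**Lemma 7** (One stage). *There is an absolute constant $c>0$ with the following property. Let $0<\eta\le1/8$, $\tau^2=1/(8\eta)$, $K\ge\tau^2$, $0<h\le\eta/K$ and $\Delta=c\eta/K$. If $\|y\|\le1$ and $\|y-\bar y\|^2\le\eta$, then with high probability a stage uses at most $32K\eta hn$ measurements and at most $\frac{nh}2(1+\Delta)$ nats, and*
$$
\|y-\hat y\|^2\le\max\big\{\tfrac12,\ e^{-h(1-\Delta)}\|y\|^2\big\}.
$$

*Proof.* Step 1 uses $o(n)$ measurements and bits. By Chebyshev's inequality, $|b-\|y\||\le n^{-1/5}$ with high probability, and we condition on such a $b$. If $b^2<1/3$, then $\|y\|^2\le1/2$ for large $n$ and we are done.

Otherwise $\|y\|^2\ge1/4$ for large $n$. The angle between $y$ and $\bar y$ is then acute with squared sine at most $4\eta$, so its cosine is at least $1-4\eta$. Therefore
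$$
\|x\|=\tau+o(1),\qquad \|x-\bar x\|^2\le8\eta\tau^2+o(1)=1+o(1).
$$

*Gaussian integrals.* We have $\mathbb E\bar w=1$. If $\|x\|=\tau$, weighting by $w$ changes the law of $G$ to $\mathcal N(x,I)$, and so
$$
\mathbb Ew=1,\qquad \mathbb Ew\log w=\frac{\tau^2}2,\qquad \mathbb Ew\log^2w=\tau^2+\frac{\tau^4}4,
$$
$$
\mathbb Ew^5=e^{10\tau^2},\qquad \mathbb E\,w(w/\bar w)^4=e^{10\|x-\bar x\|^2}.
$$
These integrals are continuous in $(\|x\|,\langle x,\bar x\rangle)$, so the identities hold up to $o(1)$ for the actual $x$.

The definition of the level gives
$$
\min\{1,K\varepsilon\bar w\}\le2^{-k}\le2K\varepsilon\bar w+\varepsilon. \tag{4}
$$
Put $z=\varepsilon2^kw$, so that $\rho=\min\{1,z\}$. By (4), $z\le w/(K\bar w)+\varepsilon w$. The choice of $\varepsilon$ then gives $\mathbb Ewz^4=O(K^{-4})$.

Write $P(*)=\varepsilon\tilde w$. Then $0<\tilde w\le w$, with equality unless $z>1$, so $w-\tilde w\le wz^2$. Hölder's inequality yields $\mathbb Ewz=O(1/K)$ and $\mathbb Ewz^2|\log w|=O(\tau^2/K^2)$. Since $K\ge\tau^2$,
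$$
\mathbb Ew\rho=O(1/K),\qquad \mathbb E\tilde w\log w=\frac{\tau^2}2+O(1/K). \tag{5}
$$

Lemma 1 samples exactly, so the pairs (candidate, fate) are i.i.d. Every scalar sum over candidates below has summands whose variance is bounded uniformly in $n,y,\bar y$. Each such sum is therefore within $o(n)$ of its mean with high probability.

*Measurements.* A candidate is measured exactly when it survives $k$ rounds. By (4), this has probability $\mathbb E2^{-k}\le3K\varepsilon$. Since $J\varepsilon\le8\eta hn$, the number of measurements is at most $24K\eta hn+o(n)$.

*Communication.* Let $\mathcal L_j$ be the ratio of the target to the reference probability of the set drawn in round $j$. We have $\mathbb P(\mathcal L_j<1/n)\le1/n$. By Lemma 1 and Markov's inequality, the index of round $j$ is thus at most $n(n+1)\mathcal L_j$ with probability at least $1-2/n$. Also $\mathcal L_j$ is at most exponential in $n$. The index therefore costs at most $\log\mathcal L_j+o(n)$ nats.

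By the chain rule, $\sum_j\log\mathcal L_j$ is the sum over candidates of $\log(P/Q)$ evaluated at their fates. Given a candidate, the mean of its term is
$$
\begin{aligned}
D(P\|Q)&=-(1-\varepsilon\tilde w)\log(1-\varepsilon)+2^{-k}(1-\rho)\log(1-\rho)+\varepsilon\tilde w\log\tilde w\\
&\le\varepsilon+\varepsilon^2-\varepsilon\tilde w(1-\rho)+\varepsilon\tilde w\log w.
\end{aligned}
$$
Here we used $\log(1-\rho)\le-\rho$ and $\rho2^{-k}=\varepsilon\tilde w$. Moreover $\tilde w(1-\rho)=w(1-\rho)$, since $\tilde w=w$ unless $\rho=1$. By (5),
$$
\mathbb E\,D(P\|Q)\le\varepsilon\big(\tau^2/2+O(1/K)\big).
$$
Multiplying by $J$ bounds the communication by $\frac{nh}2(1+O(\eta/K))$ nats.

*Error.* We have
$$
\frac{\|y-\hat y\|^2}{b^2}=\frac{\|y\|^2}{b^2}-\frac2n\langle x,V\rangle+\frac{\tau^2}{n^2}\|V\|^2.
$$
Let $\parallel$ and $\perp$ denote components in, and orthogonal to, a plane containing $x$ and $\bar x$. The fates depend on the candidates only through their components in this plane. Given the fates, $V_\perp$ is therefore a centered Gaussian vector in dimension $n-2$, with variance per coordinate equal to the number of survivors. Hence, with high probability,
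$$
\langle x,V\rangle=\frac{nh}{\tau^2}\,\mathbb E\tilde w\langle G,x\rangle+o(n),\qquad \|V_\perp\|^2=\frac{n^2h}{\tau^2}\,\mathbb E\tilde w+o(n^2),
$$
$$
\|V_\parallel\|\le\frac{nh}{\tau^2}\,\mathbb Ew\|G_\parallel\|+o(n)\le\frac{nh}{\tau^2}\sqrt{\tau^2+2}+o(n).
$$
Substitute these estimates and use $\log w=\langle G,x\rangle-\tau^2/2$, then (5) and $h\le\eta/K$:
$$
\frac{\|y-\hat y\|^2}{\|y\|^2}\le1-\frac{2h}{\tau^2}\,\mathbb E\tilde w\log w+3h^2+o(1)\le1-h+O(h\eta/K).
$$
A sufficiently large $c$ completes the proof. ∎

**Lemma 8** (The full quantizer). *Let $\eta,K,\Delta$ be as in Lemma 7, with $\Delta\le1/6$, and let $0<r\le1/2$. There is a probing quantizer that never uses more than $32K\eta rn$ measurements or $\frac{nr}2(1-\Delta)$ nats and has the following guarantee. If $\|y\|\le1$ and $\|y-\bar y\|^2\le\eta$, then with high probability*
$$
\|y-\hat y\|^2\le e^{-r(1-3\Delta)}.
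$$

*Proof.* Choose a fixed number $m$ of stages and $h\le\eta/K$ with $mh=r(1-2\Delta)$. Abort, with an arbitrary output, if either budget is about to be exceeded. The difference $y-\bar y$ is the same in every stage, and the residual keeps norm at most $1$ with high probability. Thus Lemma 7 applies to each stage. It remains to note that $(1-2\Delta)(1+\Delta)\le1-\Delta$, that $(1-2\Delta)(1-\Delta)\ge1-3\Delta$, and that $e^{-r}\ge1/2$. ∎

## VI. Asymptotic Achievability

### A. The staggered scheme: achievability in Theorem 3

Let $m=\lfloor n/s\rfloor$. We use the following consequence of spherical covering [12], given in [1, Lemma 9]. For fixed $\theta\in(q^s,1)$, $\gamma\in(0,1)$ and $M>0$, and all large $n$, there is a deterministic quantizer $\mathcal Q$ on $\mathbb R^m$ with at most $\lfloor nR\rfloor-1$ bits such that
$$
\|y-\mathcal Q(y)\|^2\le\theta\|y\|^2+m\gamma\qquad\text{whenever }\|y\|^2\le mM.
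$$
Use the spare bit to set $\mathcal Q(y)=0$ for all other $y$.

The error on a block just before its $j$th update satisfies
$$
Y_j=\alpha^s\big(Y_{j-1}-\mathcal Q(Y_{j-1})\big)+W_j,
$$
where $W_j$ is the corresponding block of $X_t-\alpha^sX_{t-s}$. It is centered and independent of the past, with $\mathbb E\|W_j\|^2=m(1-a^s)$ and $\mathbb E\|W_j\|^4\le16n^2\kappa^2$.

For every $y$ we have $\|y-\mathcal Q(y)\|\le\|y\|+\sqrt m$. Minkowski's inequality thus gives $\mathbb E\|Y_j\|^4\le Cm^2$, with $C$ depending only on $\alpha,s,\kappa$. Hence $d_j=\mathbb E\|Y_j-\mathcal Q(Y_j)\|^2/m$ satisfies
$$
d_j\le\theta(a^sd_{j-1}+1-a^s)+\gamma+C/M.
$$
As $\theta\downarrow q^s$, $\gamma\downarrow0$ and $M\to\infty$, the fixed point of this contraction tends to $d=q^s(1-a^s)/(1-a^sq^s)$.

The accuracy on the block $i$ slots after its $j$th reading is $a^i(1-d_j)$, for $1\le i\le s$. Averaging over time gives a limiting accuracy of at least $a\,g(s)(1-d)$, which is the claimed value. ∎

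### B. The probing scheme: proof of Theorem 5

Take
$$
\eta=8(u+v),\qquad K=\frac1{64\eta v},\qquad \Delta=\frac{c\eta}K=4096\,c\,v(u+v)^2,\qquad \theta=e^{-r(1-3\Delta)}.
$$
If $u+v$ is below a small absolute constant, the hypotheses of Lemma 8 hold. The quantizer then uses at most $32K\eta rn=n/(2s)$ measurements per slot. Fix $\gamma$ and then a large $T$, and let $n\to\infty$.

*Budgets.* Sending $\hat e_t$ takes a number of bits independent of $n$, so the bit budget is met for large $n$.

Suppose two consecutive full readings occur at times $t-j$ and $t$. Unrolling the recursions and using the rule for a full reading gives
$$
p_t\ge(a\theta)^jp_{t-j}+\theta^j(af_{t-1}+\hat e_t)\ge(a\theta)^jp_{t-j}+\theta^j\eta p_t.
$$
Since $\theta\ge e^{-r}$,
$$
\log\frac{p_t}{p_{t-j}}\ge\eta\theta^j-j(\lambda+r)\ge\eta-j(\lambda+2r).
$$
We always have $\gamma\le p_t\le T(T+4)$. Summing over the gaps shows that, for large $T$, the number of full readings is at most
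$$
1+\frac{T(\lambda+2r)+\log(T(T+4)/\gamma)}\eta\le\frac T{3s}.
$$
On every sample path, the number of measurements is thus at most $\frac{nT}{3s}+\frac{nT}{2s}+T\lceil\sqrt n\rceil$. This is below $N$ for large $n$.

*Error.* Since $\mathbb Ee_t^2\le16\kappa^2$, the event $\max_{t<T}e_t>T$ has probability at most $16\kappa^2/T$. Outside this event and another of probability $o(1)$, Chebyshev's inequality gives
$$
e_t+\gamma\le\hat e_t\le e_t+4\gamma\qquad\text{for all }t<T. \tag{6}
$$
We claim that, outside a further event of probability $o(1)$,
$$
\|X_t-\bar X_t\|^2\le nf_t,\qquad \|X_t-\check X_t\|^2\le n\theta p_t\qquad\text{for all }t<T. \tag{7}
$$
Suppose (7) holds at time $t-1$, and let $Z$ be either error vector at that time, with $Z=0$ when $t=0$. Then $\|Z\|^2/n$ is bounded independently of $n$. Since $\xi_t$ is independent of the past and has covariance at most $I$, we have $2|\langle Z,\xi_t\rangle|\le n\gamma$ outside an event of probability $o(1)$. By (6),
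$$
\|\alpha Z+\xi_t\|^2\le a\|Z\|^2+n\hat e_t.
$$
This proves the first bound in (7). It also gives $\|y\|\le1$ and $\|y-\bar y\|^2\le f_t/p_t\le\eta$. Lemma 8 now gives the second bound. All these estimates are uniform over $\mathbb X_n$.

Let $\mathcal B$ be the event that (6) or (7) fails or that $\|X_t\|^2>n\sqrt T$. Then $\mathbb P(\mathcal B)\le17\kappa^2/T+o(1)$. Off $\mathcal B$, the projection $\Pi$ does not increase the error at time $t$. The contribution of $\mathcal B$ to the mean square error per coordinate is at most
$$
2\kappa\sqrt{\mathbb P(\mathcal B)}+2\sqrt T\,\mathbb P(\mathcal B)\le C_\kappa T^{-1/2}+o(1),
$$
where $C_\kappa$ depends only on $\kappa$. Using (6) to bound $p_t$, we obtain
$$
\frac1n\mathbb E\|X_t-\Pi(\check X_t)\|^2\le\frac{\theta(1-a+4\gamma)}{1-a\theta}+(a\theta)^t+C_\kappa T^{-1/2}+o(1).
$$
The accuracy at time $t+1$ is $a$ times one minus the left side. Let $n\to\infty$, then $T\to\infty$, then $\gamma\to0$. This gives
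$$
\delta_{\rm pri}\ge\frac{a(1-\theta)}{1-a\theta}=\delta_0\big(R(1-3\Delta)\big),
$$
which proves the theorem. ∎

## VII. Converse Bounds

### A. Preliminaries

From now on $X$ is the Gauss–Markov process. It suffices to bound the accuracy for each value of the shared randomness, so we take the code to be deterministic. Put $\tilde X_t=\mathbb E[X_t\mid C^t]$, $\tilde X_{-1}=0$ and
$$
\Gamma=\sum_{t=0}^{T-1}\mathbb E\|\tilde X_t-\alpha\tilde X_{t-1}\|^2.
$$
The best estimate at time $t$ is $\alpha\tilde X_{t-1}$, and $\tilde X_t-\alpha\tilde X_{t-1}$ is orthogonal to $\tilde X_{t-1}$. Therefore
$$
\delta^T\le\frac a{nT}\sum_{t=0}^{T-1}\mathbb E\|\tilde X_t\|^2\le\frac a{1-a}\cdot\frac\Gamma{nT}. \tag{8}
$$

At any moment, condition the current state on $X_0$ and on all measurement outcomes so far. By the Kalman filter recursion, the conditional law is $\mathcal N(\mu,I-\Sigma)$, where $(\mu,\Sigma)$ starts at $(X_0,I)$ and evolves as follows.

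* A new slot changes $(\mu,\Sigma)$ to $(\alpha\mu,a\Sigma)$.
* A measurement along $z$ changes it to $(\mu+kZ,\ \Sigma+kk^{\mathsf T})$. Here $Z$ is a standard normal variable independent of $X_0$ and the earlier outcomes, and $k=(I-\Sigma)z/\sqrt{z^{\mathsf T}(I-\Sigma)z}$, with $k=0$ if the denominator vanishes.

We always have $0\prec\Sigma\preceq I$. Let $(\mu_t,\Sigma_t)$ be the values at the end of slot $t$. Then $\tilde X_t=\mathbb E[\mu_t\mid C^t]$ and $\mathbb E\|\mu_t\|^2=\mathbb E\operatorname{tr}\Sigma_t$.

**Lemma 9.** *For every code and every sample path,*
$$
\frac1{nT}\sum_{t=0}^{T-1}\operatorname{tr}\Sigma_t\le g(s)+\frac2{(1-a)T}.
$$

*Proof.* Suppose the $i$th measurement multiplies $\det\Sigma$ by $e^{u_i}$. Then
$$
1-e^{-u_i}=k_i^{\mathsf T}(\Sigma+k_ik_i^{\mathsf T})^{-1}k_i\ge\|k_i\|^2.
$$
Since $\det\Sigma\le1$ at the end, $\sum_iu_i\le n\lambda T\le Nu$. Pad the list with zeros to length $N$. Concavity gives $\sum_i\|k_i\|^2\le N(1-e^{-u})$. Finally, the recursion for the trace gives $(1-a)\sum_t\operatorname{tr}\Sigma_t\le n+\sum_i\|k_i\|^2$, and $N\le nT/s+n$. ∎

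### B. Synchronous codes: converse in Theorem 2

Append to each message one bit announcing whether the next slot is sampled. This can only help the decoder. Now $\Sigma_t=\sigma_tI$ with $\sigma_t$ a function of $C^{t-1}$. Given $C^{t-1}$, the vector $\mu_t$ is $\alpha\mu_{t-1}$ plus an independent $\mathcal N(0,(\sigma_t-a\sigma_{t-1})I)$ vector. All quantities are zero at $t=-1$.

The entropy power of a law on $\mathbb R^n$ with differential entropy $\mathsf h$ is $e^{2\mathsf h/n}/(2\pi e)$. Let $\mathcal P_t$ be the expected entropy power of the conditional law of $\mu_t$ given $C^t$, and put $q_n=q\,2^{-2/n}$. A message lowers the entropy by at most $(nR+1)\log2$ on average. The entropy power inequality [13] and Jensen's inequality therefore give
$$
\mathcal P_t\ge q_n\big(a\mathcal P_{t-1}+\mathbb E\sigma_t-a\,\mathbb E\sigma_{t-1}\big).
$$
Put $H_t=\mathbb E\sigma_t-\mathcal P_t$. Entropy power is at most the variance per coordinate, so
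$$
\frac1n\mathbb E\|\tilde X_t\|^2\le H_t\le(1-q_n)\,\mathbb E\sigma_t+aq_nH_{t-1}.
$$
Summing gives $\sum_tH_t\le\frac{1-q_n}{1-aq_n}\sum_t\mathbb E\sigma_t$. Lemma 9 and (8) now yield $\delta_{\rm syn}\le\delta_0(R)g(s)$. ∎

### C. Public codes: converse in Theorem 3

For a public code, the bits written so far determine $\Sigma$ and the next step. Condition on these bits. Let $S$ and $\mathsf h$ be the covariance and the differential entropy of the conditional law of $\mu$. This law is that of a nondegenerate Gaussian vector conditioned on an event of positive probability, so $S\succ0$ and $\mathsf h$ is finite. We follow three quantities:
$$
\Phi_0=\operatorname{tr}(\Sigma^{-1}S),\qquad \Phi_1=\log\det\Sigma,\qquad \Phi_2=2\mathsf h-\log\det(2\pi e\Sigma).
$$
They start at $n$, $0$ and $0$.

*A new slot* lowers $\Phi_1$ by $n\lambda$ and leaves $\Phi_0,\Phi_2$ unchanged.

*A bit* leaves $\Phi_1$ unchanged and lowers $\Phi_2$ by at most $2\log2$ in expectation. Let $D$ be the resulting change in the conditional mean of $\mu$. By the law of total covariance, $\Phi_0$ falls in expectation by $\mathbb E\,D^{\mathsf T}\Sigma^{-1}D\ge\mathbb E\|D\|^2$. Within slot $t$, these changes are martingale increments adding up to $\tilde X_t-\alpha\tilde X_{t-1}$. Thus all bits together lower $\Phi_0$ by at least $\Gamma$ in expectation.

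*A measurement* with $k\ne0$ adds $kk^{\mathsf T}$ to both $\Sigma$ and $S$. This is where we need $k$ to be determined by the bits. Put
$$
y=k^{\mathsf T}\Sigma^{-1}k,\qquad x=\frac{k^{\mathsf T}\Sigma^{-1}S\Sigma^{-1}k}y,\qquad x'=\frac{x+y}{1+y}.
$$
The Sherman–Morrison formula shows that $\Phi_0$ changes by $y(1-x)/(1+y)=x'-x$. Also $\Phi_1$ increases by $\log(1+y)$. The entropy increases by
$$
I(Z;\mu+kZ)\ge I(Z;k^{\mathsf T}\Sigma^{-1}\mu+yZ)\ge\frac12\log\Big(1+\frac yx\Big).
$$
The last step holds because Gaussian noise is the worst additive noise of a given variance for a Gaussian input [13]. Hence $\Phi_2$ changes by at least $\log(x'/x)$.

We now combine the three quantities. Put
$$
x_1=\frac{1-a^s}{1-a^sq^s},\qquad x_0=q^sx_1,\qquad \beta_1=(1-x_0)(1-x_1),\qquad \beta_2=x_0x_1,
$$
and let $\Psi=\Phi_0-\beta_1\Phi_1-\beta_2\Phi_2$. For $0<z<1$ define
$$
\psi(z)=1-\frac{\beta_1}{1-z}-\frac{\beta_2}z=\frac{(z-x_0)(x_1-z)}{z(1-z)}.
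$$
This function is positive exactly on $(x_0,x_1)$. Since $x_1-x_0=F(u,v)$, $(1-x_0)/(1-x_1)=e^u$ and $x_1/x_0=e^v$,
$$
\nu:=\int_{x_0}^{x_1}\psi(z)\,dz=F(u,v)-\beta_1u-\beta_2v.
$$

A measurement raises $\Psi$ by at most $\nu$. Indeed, if $x<1$, then $x<x'<1$ and $1+y=(1-x)/(1-x')$, so the change is at most $\int_x^{x'}\psi\le\nu$. If $x\ge1$, then $1\le x'\le x$, and the change is at most $x'-x+\beta_2\log(x/x')\le0$.

At the end, $\Phi_1\le0$ and $\Phi_2\le\log\det(\Sigma^{-1}S)\le\Phi_0$, so $\Psi\ge0$. Adding the expected changes over the finitely many steps gives
$$
0\le n+N\nu+nT(\beta_1\lambda+\beta_2r)-\Gamma\le n+NF(u,v)-\Gamma.
$$
Substituting in (8) and letting $T\to\infty$ gives $\delta_{\rm pub}\le aF(u,v)/((1-a)s)$, the value in Theorem 3. ∎

### D. A one-shot bound for adaptive measurements

For private codes we reduce tracking to a static problem with a weighted error. The next lemma extends to adaptive measurements the water-filling bound for fixed measurements (cf. [5, Section II]). Write $\|z\|_W^2=z^{\mathsf T}Wz$.

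**Lemma 10.** *Let $\zeta\sim\mathcal N(0,I_d)$. Let $m\in\mathbb R^d$ be a function of the outcomes of at most $N\le d$ linear measurements of $\zeta$, each chosen as a function of the earlier outcomes. Suppose $m$ takes at most $e^B$ values. If $W\succeq I$ has eigenvalues $w_1\le\dots\le w_d$, then*
$$
2B+\mathbb E\|\zeta-m\|_W^2\ge d+\log\det W+\sum_{j=1}^{d-N}\varphi(w_j).
$$

*Proof.* Orthonormalize the measurement vectors as they are chosen, skip redundant ones, and append further measurements at the end. We may thus assume that there are exactly $N$ orthonormal vectors. They form the columns of a matrix $U=U(z)$, where $z=U^{\mathsf T}\zeta$ is the vector of outcomes. Let $V$ complete $U$ to an orthogonal matrix. The density $p$ of $z$ is standard normal, and given $z$ we have $\zeta\sim\mathcal N(Uz,VV^{\mathsf T})$. Hence
$$
\mathbb E\|\zeta-m\|_W^2=\mathbb E\|Uz-m\|_W^2+\mathbb E\operatorname{tr}(V^{\mathsf T}WV). \tag{9}
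$$

For fixed $m_0$, run the same measurement rule on a $\mathcal N(m_0,W^{-1})$ vector, and let $p_{m_0}$ be the density of the outcomes. Each outcome has the same conditional law, given the earlier ones, as if the vectors had been fixed in advance. Thus $p_{m_0}(z)$ is the $\mathcal N(U^{\mathsf T}m_0,U^{\mathsf T}W^{-1}U)$ density at $z$, with $U=U(z)$.

Summing over the possible values of $m$ gives $\mathbb E[p_m(z)/p(z)]\le e^B$. Put $y=U^{\mathsf T}(Uz-m)$. Jensen's inequality gives
$$
2B\ge N-\mathbb E\,y^{\mathsf T}(U^{\mathsf T}W^{-1}U)^{-1}y-\mathbb E\log\det(U^{\mathsf T}W^{-1}U).
$$
The quadratic term is the minimum of $\|x\|_W^2$ subject to $U^{\mathsf T}x=y$, so it is at most $\|Uz-m\|_W^2$. By the Schur complement formula, $\det(U^{\mathsf T}W^{-1}U)=\det(V^{\mathsf T}WV)/\det W$. Adding (9), we get
$$
2B+\mathbb E\|\zeta-m\|_W^2\ge d+\log\det W+\mathbb E\operatorname{tr}\varphi(V^{\mathsf T}WV).
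$$
By Cauchy interlacing, the $j$th smallest eigenvalue of $V^{\mathsf T}WV$ is at least $w_j$. Since $\varphi$ increases on $[1,\infty)$, the lemma follows. ∎

### E. Private codes: proof of Theorem 4

Put $\zeta_0=X_0$ and $\zeta_t=\xi_t/\sqrt{1-a}$ for $t\ge1$. Then $\zeta=(\zeta_0,\dots,\zeta_{T-1})$ is standard Gaussian in dimension $d=nT$, and every measurement is linear in $\zeta$. Lemma 10 applies, with $2B=nrT$, to any function $m$ of the messages.

*Proof of (1).* Let
$$
p=\frac{q(1-a)}{1-aq},\qquad p'=\frac pq=ap+1-a\le1,\qquad E_t=X_t-\tilde X_t.
$$
Consider
$$
\Xi=\sum_{t=1}^{T-1}\frac{\|\sqrt{1-a}\,E_{t-1}-\alpha p\,\zeta_t\|^2}{pp'}+\frac{\|E_{T-1}\|^2}p.
$$
This equals $\|A\zeta-b\|^2$ for a fixed square matrix $A$ and a function $b$ of the messages.

As a map on $(X_0,\dots,X_{T-1})$, the linear part is block triangular. It has $T-1$ diagonal blocks $I/\sqrt{q(1-a)}$ and a last diagonal block $I/\sqrt p$. The map from $\zeta$ to $(X_t)$ has determinant $(1-a)^{n(T-1)/2}$. Thus $W=A^{\mathsf T}A$ satisfies
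$$
\det W=\big(q^{-(T-1)}/p\big)^n\ge e^{nrT},
$$
and $\Xi=\|\zeta-m\|_W^2$ with $m=A^{-1}b$.

Expanding the squares, with $\chi=1/p-1/p'$, gives
$$
\|\zeta\|_W^2=\sum_{t=1}^{T-1}\Big[\|\zeta_t\|^2+\frac{\|X_{t-1}\|^2}p-\frac{\|X_t\|^2}{p'}\Big]+\frac{\|X_{T-1}\|^2}p\ \ge\ \|\zeta\|^2+\chi\sum_{t=0}^{T-1}\|X_t\|^2.
$$
The quadratic form on the right has eigenvalues $1+\chi\lambda_j$, each with multiplicity $n$, where $\lambda_1\le\dots\le\lambda_T$ are the eigenvalues of the matrix $(\alpha^{|i-j|})_{0\le i,j<T}$. In particular $W\succeq I$, and Lemma 10 gives
$$
\frac{\mathbb E\,\Xi}{nT}\ge1+\frac1T\sum_{j=1}^{T-\lceil T/s\rceil}\varphi(1+\chi\lambda_j). \tag{10}
$$
By Szegő's theorem [14], the empirical law of the $\lambda_j$ converges to the law of $(1-a)/|1-\alpha e^{i\omega}|^2$ for $\omega$ uniform on $[0,\pi]$, and the $\lambda_j$ lie in the range of this function. The function is continuous and decreasing, and $\chi(1-a)=(1-q)(1-aq)/q$. The last term of (10) therefore converges to $\mathcal I$, the integral in (1) divided by $\pi$.

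On the other hand, causality makes $\zeta_t$ independent of $E_{t-1}$. With $\bar D=\frac1{nT}\sum_t\mathbb E\|E_t\|^2$, this gives
$$
\frac{\mathbb E\,\Xi}{nT}=1+\frac{1-a}{pp'}(\bar D-p)+o(1).
$$
Here $o(1)$ refers to $T\to\infty$ and is uniform in $n$ and in the code, because $\mathbb E\|E_t\|^2\le n$. Combining this with (8) and (10),
$$
\delta^T\le a(1-\bar D)\le a(1-p)-\frac{app'}{1-a}\,\mathcal I+o(1).
$$
Dividing by $\delta_0(R)=a(1-p)$ proves (1).

*Proof of (2).* We first show that
$$
\delta_{\rm pri}\le\frac a{(1-a)s}\min\Big\{\frac{uv}{u+v},\ 1-e^{-u},\ 1-e^{-v}\Big\}. \tag{11}
$$
The first bound follows from $\delta_{\rm pri}\le\delta_0(R)$, which is part of (1), and from $sF(\lambda,r)\le uv/(u+v)$. The second follows from (8), Lemma 9 and $\mathbb E\|\tilde X_t\|^2\le\mathbb E\operatorname{tr}\Sigma_t$.

For the third, apply Lemma 10 with $W=e^vI$ and $m=\mathbb E[\zeta\mid C^{T-1}]$. Since $2B\le Nv$ and $\mathbb E\|\zeta-m\|^2=d-\mathbb E\|m\|^2$, it gives
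$$
\mathbb E\|m\|^2\le N(1-e^{-v}).
$$
Write $X_t=A_t\zeta$, where $A_tA_t^{\mathsf T}=I$. Then $\tilde X_t-\alpha\tilde X_{t-1}$ is $A_t$ applied to the $t$th increment of the martingale $\mathbb E[\zeta\mid C^t]$. Hence $\Gamma\le\mathbb E\|m\|^2$, and (8) completes the proof of (11).

Now let $z=\max\{u,v\}$. By (3) and the definition of $F$,
$$
\frac{uv/(u+v)}{F(u,v)}\le1+\frac{uv}{12},\qquad \frac{1-e^{-\min\{u,v\}}}{F(u,v)}=\frac{1-e^{-u-v}}{1-e^{-z}}\le1+e^{-z}.
$$
This gives the first inequality in (2). For the second, $uv/12<0.21$ if $z\le1.58$, and $e^{-z}<0.21$ otherwise. ∎

## VIII. Discussion

Refining a sample in every slot is the right response to a synchronous sampler, as [1] shows. Once the same measurements can be spread over time, the best public scheme describes each reading once and never returns to it. When $s\ge2$ and $u+v$ is small, a private sensor does better by again updating the whole vector in every slot, using a few well-chosen measurements to keep the updates current. The converse bounds for public and private codes hold for the Gauss–Markov process in every fixed dimension as $T\to\infty$. The achievability proofs take the dimension to infinity first.

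We have not found $\delta_{\rm pri}$ exactly. It is determined within a factor of $1.21$ for all parameters, and its gap to $\delta_0(R)$ is determined up to absolute constants for $s\ge2$ and $u+v\le1$. The constants in Theorem 5 are not optimized, and we do not know whether $\delta_{\rm pri}>\delta_{\rm pub}$ for all parameters with $s\ge2$.

The probing quantizer uses dense random directions, and Lemma 1 requires an exponentially large search. It remains open whether the cubic loss can be attained efficiently, or by a sensor that reads only individual coordinates. Our arguments also do not cover correlated components or noisy measurements.
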